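\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{prob}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Khinchine inequality for Rademacher variables conditioned on a symmetric event}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We condition $N$ independent Rademacher variables on an arbitrary event of probability at least $N^{-\alpha}$ which is invariant under a doubly transitive permutation group. For coefficients with zero sum in any normed space, every $L_p$ norm ($p\geq1$) of the weighted sum then grows by a factor of at most $(1+o(1))\sqrt{1+\alpha}$ as $N\to\infty$. The comparison extends to all convex functions of the sum. The constant $\sqrt{1+\alpha}$ is optimal when $N$ runs through the powers of two. In the other direction, for fixed $\alpha$ the expected norm is at least $1-o(1)$ times its unconditioned value.

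\medskip

\noindent 2020 Classification: 46B09, 60E15

\noindent Keywords: Khinchine inequality, Kahane inequality, convex order, doubly transitive group, hypercontractivity.
\end{abstract}

\section{Introduction}

The inequalities of Khinchine and Kahane are the basic moment estimates for sums with random signs (see \cite{LT}). Let $\mu$ be the uniform probability on $Q=\{-1,1\}^N$, and let $\delta=(\delta_1,\ldots,\delta_N)$ have law $\mu$, so that the $\delta_i$ are independent Rademacher variables. For $a\in\R^N$ with Euclidean norm $|a|$ and for $p\geq2$, the Khinchine inequality reads
\begin{equation}\label{kh}
\Big(\EE\Big|\sum_{i=1}^N a_i\delta_i\Big|^p\Big)^{1/p}\leq \sqrt p\,|a|.
\end{equation}
Kahane's inequality allows coefficients from a normed space, and bounds the $L_p$ norm of the sum by $C\sqrt p$ times its $L_1$ norm. Throughout, $C$ and $c$ are positive absolute constants which may change from line to line.

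Improving an estimate of O'Rourke \cite{OR}, Spektor \cite{Sp} proved that (\ref{kh}) holds, with $\sqrt{2p}$ in place of $\sqrt p$, for signs conditioned on the event
\begin{equation}\label{slice}
\Omega=\Big\{x\in Q:\ \sum_{i=1}^N x_i=0\Big\}.
\end{equation}
Much is now known about this event. The constants were studied in \cite{HS}, and the best constant in the lower $L_1$ estimate was found in \cite{IX}. A coupling in \cite{TZB} shows that conditioning on $\Omega$ increases expected norms by a factor of at most $1+O(N^{-1/2})$. Asymptotically exact subgaussian bounds for exchangeable variables are given in \cite{Ba,LK}. All these results rest on invariance under every permutation of the coordinates. Khinchine inequalities under a general change of density appear in \cite{Ve}, with constants depending on the density.

We ask whether the equation in (\ref{slice}) matters at all, or only two of its features: the event is symmetric, and its probability, of order $N^{-1/2}$, is not too small. The second feature is not enough. For an event of probability $N^{-\alpha}$, H\"older's inequality gives the constant $C\sqrt{p+\alpha\log N}$ in (\ref{kh}), and the logarithm is needed even if the event is invariant under a transitive group (Remark~\ref{need}). We show that it disappears for every doubly transitive group, and we find the constant that takes its place. Such a group may have as few as $N(N-1)$ elements. For a nonempty $A\subset Q$, write $\EE_A$ for the expectation with respect to $\eps$ uniformly distributed on $A$.

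\begin{theorem}\label{main}
Let $N\geq3$ and $\alpha\geq0$. Let $A\subset Q$ be invariant under a doubly transitive group of permutations of the coordinates, with $\mu(A)\geq N^{-\alpha}$. Let $a_1,\ldots,a_N$ be vectors in a normed space with $\sum_i a_i=0$. Then for every $p\geq1$
\begin{equation}\label{up}
\Big(\EE_A\Big\|\sum_{i=1}^N a_i\eps_i\Big\|^p\Big)^{1/p}\leq
\Big(1+\frac{C}{(\log N)^{1/20}}\Big)\sqrt{1+\alpha}\,
\Big(\EE\Big\|\sum_{i=1}^N a_i\delta_i\Big\|^p\Big)^{1/p}.
\end{equation}
Moreover,
\begin{equation}\label{low}
\EE_A\Big\|\sum_{i=1}^N a_i\eps_i\Big\|\geq
\Big(1-\frac{C\log^2((2+\alpha)\log N)}{\log N}\Big)\,\EE\Big\|\sum_{i=1}^N a_i\delta_i\Big\|.
\end{equation}
\end{theorem}

Thus, for zero-sum coefficients, the conditioned signs satisfy (\ref{kh}) with constant $(1+o(1))\sqrt{(1+\alpha)p}$. For $N\geq N_0(\alpha)$ they also satisfy Kahane's inequality with constant $C\sqrt{(1+\alpha)p}$. For $A=\Omega$ the first constant is $(1+o(1))\sqrt{3p/2}$. For large $N$ this is below that of \cite{Sp}, although the later results specific to $\Omega$ are sharper.

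We use double transitivity only through the fact that the group acts irreducibly on the hyperplane of zero-sum vectors. This suggests the following setting. Let $G$ be a group of signed permutations of the coordinates of $\R^N$, let $H$ be a $G$-invariant subspace, and let $P$ be the orthogonal projection onto $H$. Assume that, for some $d\geq2$,
\begin{equation}\label{dim}
\text{every nonzero $G$-invariant subspace of $H$ has dimension at least $d$.}
\end{equation}

\begin{theorem}\label{gen}
Assume (\ref{dim}) and let $\alpha\geq0$. Let $\eps$ be a random point of $Q$ with a $G$-invariant law, such that $\PP(\eps=x)\leq d^{\alpha}2^{-N}$ for all $x$.

{\rm(a)} For every convex $\varphi:H\to\R$,
$$
\EE\varphi(P\eps)\leq\EE\varphi(KP\delta),\qquad
K=\big(1+C(\log d)^{-1/20}\big)\sqrt{1+\alpha}.
$$

{\rm(b)} For every convex and positively homogeneous $\varphi:H\to\R$,
$$
\EE\varphi(P\eps)\geq\Big(1-\frac{C\log^2((2+\alpha)\log d)}{\log d}\Big)\,\EE\varphi(P\delta).
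$$
\end{theorem}

Theorem~\ref{main} follows by taking the zero-sum hyperplane for $H$, $d=N-1$ and $\varphi(x)=\|\sum_i a_ix_i\|^p$, with $\alpha\log N/\log(N-1)$ in place of $\alpha$. Theorem~\ref{gen} also applies to the edges of a uniform random graph on $n\geq5$ vertices, conditioned on any graph property of probability at least $(n-1)^{-\alpha}$. There the zero-sum hyperplane has two irreducible components, of dimensions $n-1$ and $n(n-3)/2$.

That symmetry and hypercontractivity together gain a logarithm is known from the theory of sharp thresholds \cite{BK,FK}. For Gaussian vectors and norms in a suitable position, related deviation estimates with unspecified constants were proved in \cite{PTV,PV}. Our proof of (b) borrows from \cite{PTV} the idea of using a semigroup to lower the Lipschitz constant of a norm. The exact constant in (a) comes from an adaptation of the trace argument of Arora, Barak and Steurer \cite{ABS}.

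Theorem~\ref{gen} is proved in Section~\ref{sproof}. Section~\ref{swalsh} treats the events defined by the largest Walsh coefficient, which show that $\sqrt{1+\alpha}$ cannot be improved.

The factor in (b) tends to $1$ as long as $\log(2+\alpha)=o(\sqrt{\log d})$, which is well beyond polynomial probabilities. We do not determine how far this persists.

\begin{prob}\label{probl}
Fix $0<\beta<1$, and in Theorem~\ref{gen} assume only that $\PP(\eps=x)\leq\exp(d^{\beta})2^{-N}$. Does {\rm(b)} hold with the factor $\sqrt{1-\beta}-o(1)$ as $d\to\infty$?
\end{prob}

\noindent The last section contains two observations on this question.

\section{Proof of Theorem~\ref{gen}}\label{sproof}

Put $\ell=\log d$. The $\ell_1$ and $\ell_\infty$ norms on $\R^N$ are denoted by $|\cdot|_1$ and $|\cdot|_\infty$. For a random variable or vector $\Phi$ we write $\|\Phi\|_p=(\EE|\Phi|^p)^{1/p}$. A map $V:Q\to\R^N$ is \emph{equivariant} if $V(gx)=gV(x)$ for all $g\in G$.

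For $0<\rho<1$, a \emph{$\rho$-noisy copy} of $x\in Q$ is a random point $Y\in Q$ with independent coordinates and $\EE Y=\rho x$. Set $\cN_\rho f(x)=\EE f(Y)$. We use three classical results.

\begin{itemize}
\item[(H)] \emph{Hypercontractivity} \cite[Chapters 9, 10]{OD}. If $1<p<q$ and $p-1=\rho^2(q-1)$, then $\|\cN_\rho f\|_{L_q(\mu)}\leq\|f\|_{L_p(\mu)}$. If $f$ has degree at most $j$ and $q\geq2$, then $\|f\|_{L_q(\mu)}\leq(q-1)^{j/2}\|f\|_{L_2(\mu)}$.

\item[(C)] \emph{Talagrand's concentration inequality} \cite{Ta}. If $f:\R^N\to\R$ is convex and $r$-Lipschitz, then $\mu(|f-\EE f(\delta)|\geq ur)\leq2e^{-cu^2}$ for all $u>0$.

\item[(S)] \emph{Talagrand's minoration} \cite[Theorem 4.15]{LT}. Let $T\subset\R^N$ be bounded and $m=\EE\sup_{v\in T}|\ip v\delta|$. For every $k\geq1$, the set $T$ is covered by at most $e^k$ translates of $Cm(B_1^N+k^{-1/2}B_2^N)$, where $B_1^N$ and $B_2^N$ are the unit balls of $|\cdot|_1$ and $|\cdot|$.
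\end{itemize}

Assumption (\ref{dim}) enters through the next lemma.

\begin{lemma}\label{sym}
The only $G$-fixed vector of $H$ is $0$. All vectors of $H$ vanish on every orbit of coordinates with fewer than $d$ elements. If $\Phi$ is a bounded random vector in $H$ with an invariant law, then
\begin{equation}\label{iso}
\EE\ip\Phi\xi^2\leq d^{-1}\|\Phi\|_2^2\,|\xi|^2\qquad(\xi\in\R^N).
\end{equation}
\end{lemma}

\begin{proof}
The first claim holds because $d\geq2$. If $O$ is an orbit of coordinates, then $P(\R^O)$ is an invariant subspace of $H$ of dimension at most $|O|$, which gives the second claim. The positive operator $\EE\,\Phi\otimes\Phi$ on $H$ commutes with $G$, so each of its eigenvalues has multiplicity at least $d$. Its trace is $\|\Phi\|_2^2$, and (\ref{iso}) follows.
\end{proof}

Averaging $\varphi$ over $G$ changes none of the expectations in Theorem~\ref{gen}, so we assume that $\varphi$ is invariant. Most of the work concerns support functions. For a nonempty invariant compact convex set $T\subset H$ and $r>0$, let
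$$
F(x)=\max_{v\in T}\ip vx,\qquad F_r(x)=\max_{v\in T,\ |v|\leq r}\ip vx,\qquad M=\EE F(\delta).
$$
The average of an orbit is a fixed vector, so $0\in T$. Hence $0\leq F_r\leq F$, and $F_r$ is convex and $r$-Lipschitz. Also $\EE\max_{v\in T}|\ip v\delta|\leq2M$. By the Khinchine inequality in $L_1$, every $v\in T$ satisfies $|v|\leq CM$, and then $\|F(\delta)\|_2\leq CM$ by (C).

Let $V(x)$ be the shortest vector $v\in T$ with $\ip vx=F(x)$. It is unique, so $V$ is equivariant. By (S), for every $k\geq1$ we can write $V=U+W+Z$ on $Q$, where
\begin{equation}\label{dec}
U\text{ takes at most $e^k$ values},\quad |U|\leq CM,\quad |W|_1\leq CM,\quad |Z|\leq\frac{CM}{\sqrt k}.
\end{equation}

\medskip

\noindent{\bf Proof of part (b).}
Here $\varphi\circ P=F$ for some $T$, and we may assume that $M>0$. Put
$$
k=((2+\alpha)\ell)^8,\qquad \tau=\frac{2\log^2k}{\ell},\qquad j=\Big\lfloor\frac{\ell}{4\log k}\Big\rfloor .
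$$
We have to show that $\EE F(\eps)\geq(1-C\tau)M$, so we may assume that $\tau<1$. Let $\rho=1-\tau$. Since $\log k\geq2$, we have $\ell\geq4\log k$. Therefore
\begin{equation}\label{par}
k^{j/2}\leq d^{1/8},\qquad d^{-1/8}\leq k^{-1/2},\qquad \rho^{j+1}\leq k^{-1/2}.
\end{equation}

Let $\Psi$ be the part of degree at most $j$ in the Walsh expansion of $V$, regarded as a random vector on $(Q,\mu)$. It is equivariant and takes values in $H$, so (\ref{iso}) applies to it. Let $u$ run over the values of $U$. By (H) and (\ref{iso}),
\begin{align*}
\EE\max_u|\ip\Psi u|&\leq\Big(\sum_u\EE|\ip\Psi u|^k\Big)^{1/k}\leq CMk^{j/2}d^{-1/2}\|\Psi\|_2,\\
\EE|\Psi|_\infty&\leq\Big(\sum_i\EE\Psi_i^4\Big)^{1/4}\leq3^{j/2}\Big(\sum_i\|\Psi_i\|_2^4\Big)^{1/4}\leq k^{j/2}d^{-1/4}\|\Psi\|_2 .
\end{align*}
Now (\ref{dec}) and (\ref{par}) give
$$
\|\Psi\|_2^2=\EE\ip\Psi{U+W+Z}\leq CMk^{-1/2}\|\Psi\|_2 .
$$
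Consequently $\Phi=\cN_\rho V$ satisfies
$$
\|\Phi\|_2\leq\|\Psi\|_2+\rho^{j+1}\|V\|_2\leq CMk^{-1/2}.
$$

The map $\Phi$ takes values in $T$, and $\EE\ip{\Phi(\delta)}\delta=\rho M$. With $r=Mk^{-1/4}$, the Cauchy--Schwarz and Chebyshev inequalities yield
$$
\EE F_r(\delta)\geq\rho M-\EE F(\delta)\one_{\{|\Phi(\delta)|>r\}}\geq\rho M-CMk^{-1/4}.
$$
By (C), $\PP(|F_r(\eps)-\EE F_r(\delta)|\geq ur)\leq\min\{1,2d^\alpha e^{-cu^2}\}$. Integrating in $u$, we get
$$
\EE F(\eps)\geq\EE F_r(\delta)-Cr\sqrt{1+\alpha\ell}\geq(1-\tau-C/\ell)M\geq(1-C\tau)M.
$$
\qed

\medskip

Take $\alpha=1$ and $\eps$ uniform on $\{F\leq M/2\}$. Part (b) then shows, by contradiction, that for all sufficiently large $d$
\begin{equation}\label{half}
\mu(F\leq M/2)<1/d\qquad\text{whenever }M>0.
\end{equation}

The idea for part (a) is as follows. Noise spreads a set of measure $m$ over a set of measure at least about $m^{\rho^2}$. Symmetry allows us to apply this to a fraction $1/d$ of the event, and to stop when that fraction has spread over measure $1/d$. For an event of probability $d^{-\alpha}$ this happens at $\rho^2=1/(1+\alpha)$. The next two lemmas make this precise.

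\begin{lemma}\label{trace}
Let $(X,Y)$ be a random point of $Q\times Q$ and let $\cE\subset Q\times Q$. Suppose that $\cE$ and the law of $(X,Y)$ are invariant under all maps $(x,y)\mapsto(gx,gy)$, $g\in G$. Define $R:L_2(X)\to L_2(Y)$ by $Rf=\EE(f(X)\one_{\cE}\,|\,Y)$. If for some $\Lambda\geq1$ and all $f$
\begin{equation}\label{sse}
\|Rf\|_2^2\leq e^{-\Lambda}\big(\|f\|_2^2+d\,\|f\|_1^2\big),
\end{equation}
then $\|RV\|_2\leq CM\Lambda^{-3/4}$.
\end{lemma}

\begin{proof}
Put $\kappa=e^{-\Lambda}$ and $\Phi=RV$. Then $\Phi$ is an equivariant function of $Y$ with values in $H$. Using (\ref{dec}) with $k=\Lambda^{3/2}$, write
\begin{equation}\label{three}
\|\Phi\|_2^2=\EE\ip\Phi{RU}+\EE\ip\Phi{RW}+\EE\ip\Phi{RZ}.
\end{equation}
The last term is at most $CM\Lambda^{-3/4}\|\Phi\|_2$.

By invariance, the middle term does not change if $W$ is replaced by the equivariant map $\overline W(x)=|G|^{-1}\sum_g g^{-1}W(gx)$, which also satisfies $|\overline W|_1\leq CM$. The numbers $m_i=\EE|\overline W_i(X)|$ are constant on orbits of coordinates, and their sum is at most $CM$. Let $I$ be the union of the orbits with at least $d$ elements. Then $m_i\leq CM/d$ for $i\in I$, and (\ref{sse}) gives
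$$
\sum_{i\in I}\|R\overline W_i\|_2^2\leq\kappa\Big(\EE|\overline W(X)|^2+d\sum_{i\in I}m_i^2\Big)\leq C\kappa M^2.
$$
Since $\Phi_i=0$ for $i\notin I$, the middle term is at most $CM\sqrt\kappa\,\|\Phi\|_2$.

For the first term, let $\Pi$ be the conditional expectation on $L_2(X)$ given $U(X)$, and let $\Gamma=\Pi R^*R\Pi$. Here $R^*f=\EE(f(Y)\one_\cE\,|\,X)$, so $\Pi$, $R$ and $R^*$ are contractions in both $L_1$ and $L_2$. Hence
$$
\|\Gamma f\|_1\leq\|f\|_1,\qquad \|\Gamma f\|_2^2\leq\kappa\|f\|_2^2+\kappa d\|f\|_1^2 .
$$
As $\kappa\leq1/2$, iteration gives $\|\Gamma^jf\|_2^2\leq\kappa^j\|f\|_2^2+2\kappa d\|f\|_1^2$ for all $j\geq1$.

The range of $\Pi$ has an orthonormal basis consisting of at most $e^k$ functions $f_u=\one_{\{U=u\}}/\sqrt{\PP(U(X)=u)}$, and $\sum_u\|f_u\|_1^2=1$. Take $j=\lceil\sqrt\Lambda\,\rceil+1$, and denote the Schatten norms by $\|\cdot\|_{S_q}$. Then
$$
\|R\Pi\|_{S_{4j}}^{4j}=\operatorname{tr}\Gamma^{2j}=\sum_u\|\Gamma^jf_u\|_2^2\leq e^k\kappa^j+2\kappa d\leq3\kappa d.
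$$

Consider the operators $\widehat U\xi=\ip U\xi$ and $\widehat\Phi\xi=\ip\Phi\xi$ from $\R^N$ to $L_2(X)$ and $L_2(Y)$, respectively. Their $S_2$ norms are $\|U\|_2\leq CM$ and $\|\Phi\|_2$. By (\ref{iso}), the operator norm of $\widehat\Phi$ is at most $d^{-1/2}\|\Phi\|_2$. Thus $\|\widehat\Phi\|_{S_q}\leq d^{-1/(4j)}\|\Phi\|_2$ for $\frac1q=\frac12-\frac1{4j}$. H\"older's inequality for Schatten norms now gives
$$
\EE\ip\Phi{RU}=\operatorname{tr}\big(\widehat\Phi^*R\Pi\widehat U\big)
\leq\|\widehat\Phi\|_{S_q}\|R\Pi\|_{S_{4j}}\|\widehat U\|_{S_2}
\leq CM(3\kappa)^{1/(4j)}\|\Phi\|_2 .
$$
Since $j\leq3\sqrt\Lambda$, we have $\kappa^{1/(4j)}\leq e^{-\sqrt\Lambda/12}$. So each term in (\ref{three}) is at most $CM\Lambda^{-3/4}\|\Phi\|_2$.
\end{proof}

\begin{lemma}\label{noise}
Let $X$ be uniform on a nonempty set $A\subset Q$, let $Y$ be a $\rho$-noisy copy of $X$, and let $h=\cN_\rho\one_A/\mu(A)$ be the density of $Y$. Let $0<t\leq1$ and $\gamma=(1+t)\rho^2/(1+t\rho^2)$. Then for all $v\in\R^N$, $x\in A$, $D\subset Q$, $\theta>0$ and $f\geq0$,
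\begin{gather}
\PP\big(\ip vY\geq\rho\ip vx\,\big|\,X=x\big)\geq(1-\rho^2)/28,\label{n1}\\
\mu(D)\geq\PP(Y\in D)^{2/t}\mu(A)^\gamma,\label{n2}\\
\EE\Big[\one_{\{h(Y)\geq\theta\}}\big(\EE(f(X)|Y)\big)^2\Big]
\leq\frac{\|f(X)\|_2^2+d\,\|f(X)\|_1^2}{(\theta\,\mu(A)^\gamma d^{1-\gamma})^{t}}.\label{n3}
\end{gather}
\end{lemma}

\begin{proof}
Let $v\neq0$ and condition on $X=x$. The variable $\zeta=\ip v{Y-\rho x}$ is centred, with $\EE\zeta^2=(1-\rho^2)|v|^2$ and $\EE\zeta^4\leq7(1-\rho^2)|v|^4$. By the Cauchy--Schwarz and H\"older inequalities,
$$
\PP(\zeta\geq0)\geq\frac{(\EE|\zeta|)^2}{4\,\EE\zeta^2}\geq\frac{(\EE\zeta^2)^2}{4\,\EE\zeta^4},
$$
which proves (\ref{n1}).

Put $q=1+t$ and $p=1+t\rho^2$, so that $q-q/p=t\gamma$ and $q/p-1=t(1-\gamma)$. By H\"older's inequality and (H),
$$
\PP(Y\in D)\leq\mu(D)^{t/q}\mu(A)^{1/p-1}.
$$
Raising this to the power $q/t\leq2/t$ gives (\ref{n2}).

By Jensen's inequality,
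$$
\big(\EE(f(X)|Y)\big)^2\leq\big(\EE(f(X)^{2/q}|Y)\big)^q=\Big(\frac{\cN_\rho(f^{2/q}\one_A)(Y)}{\mu(A)h(Y)}\Big)^q.
$$
Hence, by (H), the left side of (\ref{n3}) is at most
$$
\theta^{-t}\mu(A)^{-q}\|f^{2/q}\one_A\|_{L_p(\mu)}^q=\theta^{-t}\mu(A)^{-t\gamma}\|f(X)\|_{2p/q}^2 .
$$
Finally, with $\eta=t(1-\gamma)\in(0,1)$, H\"older's inequality gives
$$
\|f(X)\|_{2p/q}^2\leq\|f(X)\|_1^{2\eta}\|f(X)\|_2^{2-2\eta}\leq d^{-\eta}\big(\|f(X)\|_2^2+d\|f(X)\|_1^2\big),
$$
and (\ref{n3}) follows.
\end{proof}

From now on $\omega=\ell^{-1/20}$. For $s>0$ with $\mu(F\geq s)>0$, define $b(s)\geq1$ by
$$
\mu(F\geq s)=d^{\,1-b(s)}.
$$

\begin{proposition}\label{dich}
There is an absolute constant $d_0$ with the following property. If $d\geq d_0$, $s>0$, $\mu(F\geq s)>0$ and $0<\rho\leq1-\omega$, then at least one of these inequalities holds:
$$
{\rm(i)}\ \ b(\rho s)\leq(1+4\omega)\rho^2b(s);\qquad
{\rm(ii)}\ \ \mu\big(F\geq(1-\omega)\rho s\big)\geq1-\omega.
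$$
\end{proposition}

\begin{proof}
Taking $d_0$ large makes $\omega$ as small as we need. If $\rho s\leq M/2$, then (ii) follows from (\ref{half}). So assume that $M\leq2\rho s$.

We use Lemma~\ref{noise} with $A=\{F\geq s\}$ and $t=\omega$. Write $b=b(s)$, and note that $\gamma\leq(1+\omega)\rho^2$. Since $\ip{V(X)}X\geq s$, inequality (\ref{n1}) gives
\begin{equation}\label{hit}
\PP(F(Y)\geq\rho s)\geq\PP\big(\ip{V(X)}Y\geq\rho s\big)\geq\omega/28.
\end{equation}
Also $(\omega/112)^{2/\omega}\geq d^{-\omega}$, so by (\ref{n2})
\begin{equation}\label{big}
\PP(Y\in D)\geq\omega/112\quad\text{implies}\quad\mu(D)\geq d^{-\omega-\gamma b}.
\end{equation}
Put $\theta=d^{\gamma b-1+\omega}$. There are three cases.

\smallskip
\emph{Case 1: $\gamma b\geq1/\omega$.} By (\ref{hit}) and (\ref{big}),
$b(\rho s)\leq1+\omega+\gamma b\leq(1+2\omega)\gamma b$. This gives (i).

\smallskip
\emph{Case 2: $\theta\,\mu(F\geq\rho s)\geq\omega/56$.} Since $\omega/56\geq d^{-\omega}$, we get $b(\rho s)\leq\gamma b+2\omega$. As $b(\rho s)\geq1$, it follows that $(1-2\omega)b(\rho s)\leq\gamma b$. This gives (i) for $\omega\leq1/8$.

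\smallskip
\emph{Case 3: $\gamma b<1/\omega$ and $\theta\,\mu(F\geq\rho s)<\omega/56$.} Consider the invariant set
$$
\cE=\{(x,y):\ \ip{V(x)}y\geq\rho s,\ h(y)\geq\theta\}.
$$
We have $\PP(F(Y)\geq\rho s,\ h(Y)<\theta)\leq\theta\,\mu(F\geq\rho s)$, so $\PP(\cE)\geq\omega/56$ by (\ref{hit}). Since $\theta\,\mu(A)^\gamma d^{1-\gamma}=d^\omega$, inequality (\ref{n3}), applied to $|f|$, gives (\ref{sse}) with $\Lambda=\omega^2\ell=\omega^{-18}$.

Whenever $\PP(\cE,\,Y=y)>0$, let $m(y)=\EE(V(X)\,|\,\cE,\,Y=y)$. Then $m(y)\in T$ and $\ip{m(y)}y\geq\rho s$. By Lemma~\ref{trace},
$$
\EE\,\one_\cE|m(Y)|=\EE|RV|\leq CM\omega^{27/2}.
$$
Take $r=M\omega^{12}$. Markov's inequality gives
$$
\PP(F_r(Y)\geq\rho s)\geq\PP(\cE,\ |m(Y)|\leq r)\geq\omega/56-C\omega^{3/2}\geq\omega/112.
$$
By (\ref{big}), $\mu(F_r\geq\rho s)\geq d^{-2/\omega}$. Hence (C) forces $\EE F_r(\delta)\geq\rho s-Cr\sqrt{\ell/\omega}$. A second application of (C) shows that, on a set of measure at least $1-\omega$,
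$$
F\geq F_r\geq\rho s-Cr\sqrt{\ell/\omega}=\rho s-CM\omega^{3/2}\geq(1-\omega)\rho s.
$$
This is (ii).
\end{proof}

\noindent{\bf Proof of part (a).}
We first find $\lambda_1,\lambda_2\geq1$ with $\lambda_1\lambda_2\leq K$ such that, for all $T$ and all $s>0$,
\begin{equation}\label{tail}
\PP(F(\eps)\geq s)\leq\lambda_1\,\mu(\lambda_2F\geq s).
\end{equation}
We may assume that the set $A=\{x\in Q:F(x)\geq s\}$ is nonempty.

Let $d\geq d_0$. Put
$$
\rho^2=\frac1{(1+4\omega)(1+\alpha)},\qquad\lambda_1=\frac1{1-\omega},\qquad\lambda_2=\frac1{(1-\omega)\rho}.
$$
Then $\rho\leq1-\omega$, and Proposition~\ref{dich} applies. If (ii) holds, the right side of (\ref{tail}) is at least $1$. If (i) holds, then $b(s)\geq(1+\alpha)b(\rho s)\geq b(\rho s)+\alpha$, and
$$
\PP(F(\eps)\geq s)\leq d^{\alpha+1-b(s)}\leq d^{1-b(\rho s)}=\mu(F\geq\rho s).
$$
In both cases (\ref{tail}) follows.

Let $d<d_0$. Use Lemma~\ref{noise} with $t=1$ and $\rho^2=1/(4+4\alpha\ell)$, so that $\gamma\leq2\rho^2$. By (\ref{n1}) and (\ref{n2}), $\mu(F\geq\rho s)\geq c\,\mu(A)^\gamma$. On the other hand,
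$$
\PP(F(\eps)\geq s)\leq\min\{1,d^\alpha\mu(A)\}\leq(d^\alpha\mu(A))^\gamma\leq\sqrt e\,\mu(A)^\gamma.
$$
So (\ref{tail}) holds with $\lambda_1=C$ and $\lambda_2=1/\rho\leq C\sqrt{1+\alpha}$. Since $d$ is bounded, $\lambda_1\lambda_2\leq K$ once the constant in $K$ is large enough.

Now let $\varphi$ be convex and invariant. Subtracting a constant, assume that $\varphi(0)=0$. Orbits in $H$ have average $0$, so $\varphi\geq0$ by Jensen's inequality. By adding $\eta|x|^2$ and letting $\eta\to0$ at the end, we may also assume that $\varphi$ has bounded sublevel sets. For $u>0$, the set $\{\varphi\leq u\}$ is then an invariant convex body in $H$, whose interior $\{\varphi<u\}$ contains $0$. If $T$ is its polar in $H$, then $\varphi(Px)\geq u$ exactly when $F(x)\geq1$. By (\ref{tail}),
$$
\PP(\varphi(P\eps)\geq u)\leq\lambda_1\PP(\varphi(\lambda_2P\delta)\geq u).
$$
We integrate in $u$ and use the inequality $\lambda\varphi(x)\leq\varphi(\lambda x)$ for $\lambda\geq1$. This gives
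$$
\EE\varphi(P\eps)\leq\lambda_1\EE\varphi(\lambda_2P\delta)\leq\EE\varphi(KP\delta).
$$
\qed

\section{Walsh coefficients}\label{swalsh}

Let $N=2^n$, and index the coordinates by $\mathbb F_2^n$. The affine group of $\mathbb F_2^n$ acts doubly transitively on them. For nonzero $\xi\in\mathbb F_2^n$, the Walsh vectors $w_\xi=N^{-1/2}\big((-1)^{\xi\cdot i}\big)_i$ are orthonormal and have zero sum. The affine group permutes them up to sign, so the largest Walsh coefficient
$$
F(x)=\max_{\xi\neq0}|\ip{w_\xi}x|
$$
is invariant. Its superlevel sets are asymptotically extremal in Theorem~\ref{main}.

\begin{proposition}\label{sharp}
Fix $0<\beta<\alpha$, and let $A=\{x\in Q:F(x)\geq\sqrt{2(1+\beta)\log N}\}$. Then $\mu(A)\geq N^{-\alpha}$ for large $n$, and
$$
\EE_AF(\eps)\geq(1-o(1))\sqrt{1+\beta}\ \EE F(\delta).
$$
Moreover, for $p=2\lceil\log N\rceil$ and some $\xi\neq0$,
$$
\big(\EE_A|\ip{w_\xi}\eps|^p\big)^{1/p}\geq(1-o(1))\sqrt{1+\beta}\,\big(\EE|\ip{w_\xi}\delta|^p\big)^{1/p}.
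$$
\end{proposition}

\begin{remark}
Thus $\sqrt{1+\alpha}$ cannot be lowered in (\ref{up}), even for $p=1$. It also cannot be lowered for real coefficients, if the bound is to hold for all $p$. We make no claim of optimality for the error terms in Theorem~\ref{main}.
\end{remark}

Theorem~\ref{gen} also shows that, on the logarithmic scale, no invariant norm has a heavier upper tail than the maximum of $d$ independent standard Gaussian variables.

\begin{corollary}
Assume (\ref{dim}) with $H\neq\{0\}$, and let $\|\cdot\|$ be a $G$-invariant norm on $H$. Then for $t\geq1$
$$
\PP\big(\|P\delta\|\geq t\,\EE\|P\delta\|\big)\leq d^{\,1-t^2/(1+C(\log d)^{-1/20})}.
$$
\end{corollary}

\begin{proof}
Suppose that the event has probability $d^{-\alpha}>0$, and let $\eps$ be uniform on it. Theorem~\ref{gen}(a) gives $t\leq K$, which is the claim.
\end{proof}

\noindent{\bf Proof of Proposition~\ref{sharp}.}
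Let $t=\sqrt{2(1+\beta)\log N}$. Each $\ip{w_\xi}\delta$ is a normalized sum of $N$ independent signs, and $t=o(N^{1/6})$. So the normal approximation to binomial tails \cite[Section VII.6]{Fe} gives
$$
\PP(|\ip{w_\xi}\delta|\geq t)=N^{-1-\beta+o(1)}.
$$
If this event occurs for two distinct indices $\xi,\xi'$, then one of the four unit vectors $(\pm w_\xi\pm w_{\xi'})/\sqrt2$ has inner product at least $\sqrt2\,t$ with $\delta$. By Hoeffding's inequality, that has probability at most $4e^{-t^2}=4N^{-2-2\beta}$. Bonferroni's inequality now yields, for large $n$,
$$
\mu(A)\geq N^{-\beta+o(1)}-2N^{-2\beta}\geq N^{-\alpha}.
$$

The first estimate follows from $\EE_AF(\eps)\geq t$ and $\EE F(\delta)\leq\sqrt{2\log(2N)}$. For the second, note that $\sum_{\xi\neq0}\EE_A|\ip{w_\xi}\eps|^p\geq t^p$. Hence for some $\xi$
$$
\big(\EE_A|\ip{w_\xi}\eps|^p\big)^{1/p}\geq tN^{-1/p}\geq t/\sqrt e.
$$
Even moments of Rademacher sums are bounded by the Gaussian ones, so
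$$
\big(\EE|\ip{w_\xi}\delta|^p\big)^{1/p}\leq((p-1)!!)^{1/p}=(1+o(1))\sqrt{(2\log N)/e}.
$$
\qed

\begin{remark}\label{need}
Transitivity alone does not suffice in Theorem~\ref{main}. Fix $\alpha>0$ and $\xi\neq0$. The set $A=\{x\in Q:|\ip{w_\xi}x|\geq\sqrt{\alpha\log N}\}$ is invariant under the translations of $\mathbb F_2^n$ and has measure $N^{-\alpha/2+o(1)}$. Yet $\EE_A|\ip{w_\xi}\eps|\geq\sqrt{\alpha\log N}$, while $\EE|\ip{w_\xi}\delta|\leq1$. For $\xi=0$ the same set is invariant under all permutations, so the condition $\sum_ia_i=0$ cannot be dropped either.
\end{remark}

\section{Concluding Remarks}

We return to Problem~\ref{probl}. For real coefficients and a fixed moment, both the upper and the lower comparison hold for much rarer events. The proof uses the $L_p$ norm over $G$ of $\ip{ga}x$. When $G$ is the symmetric group, this is the moment of the permuted sum $\sum_ia_{\sigma(i)}x_i$ considered at the end of \cite{Sp}.

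\begin{proposition}
Assume (\ref{dim}) and let $L\geq0$. Let $\eps$ be a random point of $Q$ with a $G$-invariant law, such that $\PP(\eps=x)\leq e^L2^{-N}$ for all $x$. Then for $a\in H$ and $p\geq2$
$$
\big|\,\|\ip a\eps\|_p-\|\ip a\delta\|_p\,\big|\leq Cd^{-1/p}\sqrt{p+L}\ |a|.
$$
\end{proposition}

\begin{proof}
Let $|a|=1$, and consider the seminorm
$$
f(x)=\Big(\frac1{|G|}\sum_{g\in G}|\ip{ga}x|^p\Big)^{1/p}.
$$
By invariance, $\|\ip a\eps\|_p=\|f(\eps)\|_p$ and $\|\ip a\delta\|_p=\|f(\delta)\|_p$. Since $|\ip{ga}x|^p\leq|x|^{p-2}\ip{ga}x^2$, inequality (\ref{iso}) shows that $f$ is $d^{-1/p}$-Lipschitz. By (C),
$$
\PP\big(|f(\eps)-\EE f(\delta)|\geq ud^{-1/p}\big)\leq2e^{L-cu^2},
$$
and the same bound holds with $f(\delta)$ in place of $f(\eps)$. So both $L_p$ norms are within $Cd^{-1/p}\sqrt{p+L}$ of $\EE f(\delta)$.
\end{proof}

In particular, for fixed $p\geq2$ the $p$-th moments of real sums with $a\in H$ are asymptotically unchanged whenever $L=o(d^{2/p})$.

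\begin{remark}
No constant larger than $\sqrt{1-\beta}$ is possible in Problem~\ref{probl}. Split $N=d^2$ coordinates into $d$ blocks of size $d$, and let $G$ permute the blocks and change their signs. It acts irreducibly on the $d$-dimensional space $H$ of vectors that are constant on each block. Let $F$ be the largest absolute value of a block sum, divided by $\sqrt d$. The block sums of $\delta$ are independent, so $\EE F(\delta)=(1+o(1))\sqrt{2\log d}$. For $t^2=2\log(4d^{1-\beta})$, Hoeffding's inequality gives
$$
\mu(F\leq t)\geq\big(1-d^{\beta-1}/2\big)^d\geq\exp(-d^\beta).
$$
On this invariant event, $F\leq(\sqrt{1-\beta}+o(1))\,\EE F(\delta)$.
\end{remark}

\end{document}
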